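# A Nearly Tight Quasi-Polynomial Lower Bound for Atomic ℓ₀ Denoising Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Atomic norm soft thresholding (AST) has a non-convex mixed-integer formulation that can nevertheless be solved globally. This work shows what happens when the number of sinusoids is prescribed or penalized, as in maximum likelihood frequency estimation and atomic $\ell_0$ denoising. Let $\mathbf y$ consist of $N$ complete uniform samples, and fix any $\gamma>0$. Under the exponential time hypothesis (ETH), the optimal objective cannot be computed within $N^{-\gamma}\|\mathbf y\|^2$ in worst-case time $\exp(o(\log^3N/(\log\log N)^9))$. A dynamic program with running time $\exp(O(\log^3N))$ shows that the exponent 3 is sharp. The hard signals are sums of widely separated tones of almost equal amplitude, with more tones than the fit retains. Under randomized ETH, the bound for prescribed order persists when white Gaussian noise as strong as the signal is added.

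## I. Introduction

In line spectral estimation, the most direct estimator fits $L$ sinusoids to the data by least squares. Under white Gaussian noise this is maximum likelihood [1]. AST [2] replaces the number of sinusoids by the sum of their amplitudes, which makes the problem convex.

Li and Cabric [3] brought the two approaches close together. They wrote AST as a mixed-integer problem in the frequencies, the amplitudes and the number $L$, and solved it by refining one sinusoid at a time. Their iteration is nearly that of Newtonized orthogonal matching pursuit (NOMP) [4], which penalizes $L$ itself. They point out that NOMP has no corresponding global guarantee. This raises the question of whether a better algorithm could supply one.

The question must be asked at a realistic accuracy, since a difficulty that appears only at exponentially fine precision says little about noisy data. This work answers it at accuracy $N^{-\gamma}$, relative to the signal energy, for every fixed $\gamma>0$. The results hold for both undamped and damped sinusoids:

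- Under ETH, neither least-squares fitting with prescribed $L$ nor atomic $\ell_0$ denoising can be solved in time $\exp(o(\log^3N/(\log\log N)^9))$. In particular, neither has a fully polynomial approximation scheme. This is the main result.
- The hard signals have no missing samples, no close frequencies and almost no dynamic range. They contain more than $L$ tones, and the difficulty is to decide which ones to keep.
- Under randomized ETH, the bound for prescribed $L$ survives Gaussian noise at a signal-to-noise ratio of 0 dB.
- Both problems can be solved in time $\exp(O(\log^3N))$. The lower bound is therefore tight up to a power of $\log\log N$ in the exponent.

Section II states the problems and reviews earlier work. Section III relates tone fitting to a discrete problem on the integer lattice, and Section IV encodes satisfiability in that problem. Section V treats noise, related formulations and sharpness. Sections VI and VII close the paper.

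*Notations:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathrm j^2=-1$. The unit circle is $\mathbb T$, and $\mathbf a(z)=(1,z,\dots,z^{N-1})^{\mathrm T}$. A *tone* of frequency $f$ is a multiple of $\mathbf a(e^{\mathrm jf})$, and its *energy* is its squared norm. The letter $C$ denotes large absolute constants. Parameters of the form $S^{\pm C}$ are fixed in order of appearance, each exponent being large relative to the earlier ones. The size parameters $S$ and $k$ are assumed sufficiently large.

## II. Preliminaries and Related Work

Let $\mathcal Z=\mathbb T$ for undamped sinusoids and $\mathcal Z=\mathbb C$ for damped ones. The least-squares problem of order $L$ is

$$
\rho_L(\mathbf y)=\inf_{c_l\in\mathbb C,\ z_l\in\mathcal Z}\Big\|\mathbf y-\sum_{l=1}^Lc_l\mathbf a(z_l)\Big\|^2 .\tag{1}
$$

Atomic $\ell_0$ denoising with penalty $\lambda>0$ is

$$
\min_{L\ge0}\ \rho_L(\mathbf y)+\lambda L.\tag{2}
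$$

The mixed-integer formulation of AST in [3] is

$$
\min_{L,\ c_l\in\mathbb C,\ z_l\in\mathbb T}\ \sum_{l=1}^L|c_l|+\frac\zeta2\Big\|\mathbf y-\sum_{l=1}^Lc_l\mathbf a(z_l)\Big\|^2 .\tag{3}
$$

To *solve (1) or (2) to accuracy $\varepsilon$* means to output its value within $\varepsilon\|\mathbf y\|^2$. Any algorithm that finds a fit within a factor $1+\varepsilon$ of optimal does so.

ETH [5] asserts that, for some $c>0$, satisfiability of 3-CNF formulas on $v$ variables cannot be decided in time $O(2^{cv})$. Randomized ETH asserts the same for bounded-error randomized algorithms.

Sparse approximation is NP-hard when the dictionary is part of the input [6], and so is low-rank approximation with weights or missing entries [7]. These reductions encode an instance in the dictionary or the weights, which (1) does not allow. The review [8] describes the many stationary points of the closely related Hankel approximation problem. The lower bound in [9] is information-theoretic and concerns close frequencies. On the algorithmic side, [10] attains a constant approximation factor with polynomially more sinusoids than prescribed, and [11] is a recent continuation. None of these results excludes a polynomial-time solver for (1) or (2) at accuracy $N^{-\gamma}$.

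Several ideas below come from elsewhere. Grouping Boolean variables to obtain quasi-polynomial lower bounds is used in [12]. The layout over many scales is inspired by hyperbolic geometry, where such bounds also arise [13]. Representing a variable by a strongly coupled chain is standard for Ising models [14]. The use of vanishing moments to decouple scales in a singular integral follows [15]. Near-orthogonality of separated frequency clusters appears in [10]. The algorithm in Appendix B combines the rational form of the DFT of an exponential sum [16] with multipole expansions [17].

## III. Equivalence Between Tone Fitting and a Lattice Problem

This section takes two steps. Lemma 1 shows that the best fit to widely separated tones is essentially a subset of them. Theorem 1 then uses the spectral leakage between the omitted tones to realize a discrete energy.

**Lemma 1.** *Let $\mathbf v_1,\dots,\mathbf v_n$, $n\ge2$, be tones with energies within $1/(20n)$ of 1. Suppose their frequencies $f_i$ are at least $\Delta/N$ apart modulo $2\pi$, where $\Delta\ge Cn^{20}$. Put $\mathbf y_O=\sum_{i\in O}\mathbf v_i$ and $\mathbf y=\sum_i\mathbf v_i$. For either choice of $\mathcal Z$ and $0\le L\le n$,*

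$$
0\le\min_{|O|=n-L}\|\mathbf y_O\|^2-\rho_L(\mathbf y)\le Cn^{39}/\Delta^2 .
$$

*Proof:* The left inequality is immediate. For the right one, let $\mathbf x=\sum_{l\le L}c_l\mathbf a(z_l)$ with $z_l\in\mathbb C$, and let $P$ project onto the span of the $\mathbf a(z_l)$. Put $D=C_0n^9$, with $C_0$ a large constant, and $\delta=D/N$. Since $N\ge\Delta/\pi$, the number $\delta$ is small. Call tone $i$ *covered* if $|z_l-e^{\mathrm jf_i}|\le\delta$ for some $l$.

The first step is to show that an uncovered tone satisfies

$$
\|P\mathbf v_i\|\le6nD^{-1/3}\|\mathbf v_i\|.\tag{4}
$$

By modulation, assume $f_i=0$. Let $b=\lceil ND^{-2/3}\rceil$ and $B(z)=(1+\dots+z^{b-1})/b$. The polynomial

$$
V(z)=\frac{1+\dots+z^{N-Lb-1}}{\sqrt N}\prod_{l=1}^LB(z)\frac{z-z_l}{1-z_l}
$$

has degree $N-1$ and vanishes at each $z_l$. Its conjugated coefficient vector is thus annihilated by $P$.

The $l$-th factor equals $B(z)+(z^b-1)/(b(1-z_l))$, and $|B|\le1$ on $\mathbb T$. By Parseval's identity, replacing the product by $B^L$ moves the coefficient vector by at most $(1+2/(b\delta))^L-1\le4nD^{-1/3}$. After the replacement, all coefficients lie in $[0,N^{-1/2}]$, and all but $2Lb$ of them equal $N^{-1/2}$. The remaining distance to $\mathbf a(1)/\sqrt N$ is at most $\sqrt{2Lb/N}\le2nD^{-1/3}$. This proves (4).

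Let $U$ be the set of uncovered tones, and put $\mathbf u=\mathbf y_U-P\mathbf y_U$. Distinct tones have inner product $O(1/\Delta)$, and $\mathbf u\perp\mathbf x$. Hence (4) gives

$$
\|\mathbf y-\mathbf x\|^2\ge2\operatorname{Re}\langle\mathbf y,\mathbf u\rangle-\|\mathbf u\|^2
\ge2\operatorname{Re}\langle\mathbf y,\mathbf y_U\rangle-\|\mathbf y_U\|^2-2\|\mathbf y\|\|P\mathbf y_U\|\ge|U|-\tfrac14 .
$$

The minimum in the lemma is at most $n-L+1/4$, so the claim follows if $|U|>n-L$.

Each $z_l$ covers at most one tone. In the remaining case, therefore, $|U|=n-L$ and the terms of $\mathbf x$ correspond one-to-one to the covered tones. Write $\mathbf y-\mathbf x=\sum_i\mathbf e_i$, where $\mathbf e_i$ is $\mathbf v_i$ minus its corresponding term, if any. Then $[\mathbf e_i]_t=e^{\mathrm jf_it}g_i(t)$, where $g_i(t)=\alpha_i+\alpha_i'(1+\xi_i)^t$ and $|\xi_i|\le\delta$.

Split the time axis into $O(D)$ blocks with lengths between $1/(200\delta)$ and $1/(50\delta)$. On a block, every increment of $g_i$ is within 3% of the first. Comparing values half a block apart shows that the variation of $g_i$ on the block, and hence its maximum, is at most a constant times its root mean square there. Summing over blocks by Cauchy–Schwarz gives

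$$
\max_t|g_i(t)|+\sum_t|g_i(t+1)-g_i(t)|\le CD\|\mathbf e_i\|/\sqrt N .
$$

Summation by parts now yields $|\langle\mathbf e_i,\mathbf e_{i'}\rangle|\le\mu_1\|\mathbf e_i\|\|\mathbf e_{i'}\|$ for $i\ne i'$, where $\mu_1=CD^2/\Delta\le1/(2n)$. Consequently,

$$
\|\mathbf y-\mathbf x\|^2\ge\|\mathbf y_U\|^2+\sum_{i\notin U}\big(\tfrac12\|\mathbf e_i\|^2-4n\mu_1\|\mathbf e_i\|\big)\ge\|\mathbf y_U\|^2-8n^3\mu_1^2 .\qquad\blacksquare
$$

**Remark 1.** Leakage between omitted tones has order $1/\Delta$. Moving, merging or damping the fitted tones gains only order $1/\Delta^2$, up to powers of $n$. The leakage therefore decides the optimum.

A *lattice problem* has a real parameter $\theta$ and finitely many *sites* $s\in\mathbb Z$. Each site chooses a state $\sigma_s$ from a finite set. The state determines a real cost $u_s$ and two real charges $q_s^1,q_s^2$. The energy is

$$
E(\sigma)=\sum_su_s-\sum_{\nu=1}^2\sum_{s\ne s'}\frac{\sin\theta(s-s')}{s-s'}\,q^\nu_sq^\nu_{s'} .\tag{5}
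$$

The problem has *size* $S$ if $S$ bounds the number of sites, the number of states per site, and all $|s|,|u_s|,|q_s^\nu|$. Terms that depend on a single state are called *unary*. They can be added or removed by changing the costs.

**Theorem 1.** *Consider a lattice problem of size $S$ with $n_0\ge2$ sites. There are numbers $\beta=S^{-\Theta(1)}$ and $\lambda>0$, and integers $L<n\le S^2$, with the following property. For every $N\ge S^C$, one can construct in time $N^{O(1)}$ a sum $\mathbf y\in\mathbb C^N$ of $n$ tones such that*

$$
\min_{|O|=n-L}\|\mathbf y_O\|^2\le n_0+\beta(\min E+0.01),
$$
$$
\rho_{L'}(\mathbf y)+\lambda(L'-L)\ge n_0+\beta(\min E-0.01)\quad\text{for all }L'\ge0 .
$$

*The tones have energies within $1/S$ of 1 and frequencies at least $S/N$ apart.*

*Proof:* There is one tone for each pair $i=(s,\sigma)$ of a site and a state. Put $\xi_i=q_i^1+q_i^2$. Changing each $q_i^1$ by at most $2S^{-4}$ makes the values $\xi_i$ at any one site at least $S^{-6}$ apart. This changes $E$ by $O(1/S)$. With $\eta=S^{-C}$, define

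$$
x_i=s+\eta^3\xi_i,\qquad\psi_i=-\theta s+\eta q_i^1,\qquad\phi_i=\theta s-\eta q_i^2,
$$
$$
\kappa_{ii'}=\frac{\sin(\psi_i-\psi_{i'})-\sin(\phi_i-\phi_{i'})}{x_i-x_{i'}} .
$$

For two states of one site, Taylor expansion gives $\kappa_{ii'}=\eta^{-2}(1+O(\eta^2S^9))$. For different sites $s,s'$, with $r=s-s'$, it gives

$$
\kappa_{ii'}=-\eta^2\frac{\sin\theta r}r\sum_\nu q_i^\nu q_{i'}^\nu+g(i,s')+g(i',s)+O(\eta^3S^3),
$$

where

$$
g(i,s')=\frac1r\Big[-\sin\theta r+\eta\xi_i\cos\theta r+\frac{\eta^2}2\sin\theta r\sum_\nu(q_i^\nu)^2\Big].
$$

Set $h_i=\eta^2u_s(\sigma)-2\sum_{s'\ne s}g(i,s')$, so that $h_i=O(S)$. For a set $O$ of tones, define

$$
H(O)=\sum_{i\in O}h_i+\sum_{i\ne i'\in O}\kappa_{ii'}-\frac{|O|-n_0}{2\eta^2}.
$$

If $O$ contains exactly one state $\sigma_s$ of each site, then $H(O)=\eta^2(E(\sigma)+O(\eta S^5))$. Otherwise, let $o_s$ count its elements at site $s$. Then

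$$
H(O)\ge\eta^{-2}\sum_s(o_s-1)(0.9\,o_s-0.5)-O(S^4)\ge1,
$$

because a summand is at least $1/2$ unless $o_s=1$. Thus $H$ is minimized at a set of size $n_0$, and $|\eta^{-2}\min H-\min E|\le0.005$.

It remains to realize $H$ by tones. Choose $\mu=S^{-C}$, and let $N\ge\mu^{-4}$. Choose $f_i$ within $2\pi/N$ of $x_i/(\mu N)$ such that $Nf_i\equiv\psi_i-\phi_i\pmod{2\pi}$. Put

$$
[\mathbf v_i]_t=\sqrt{(1+\mu h_i)/N}\ e^{\mathrm j(\phi_i+f_i(t+1/2))},\qquad0\le t<N .
$$

Thus $\phi_i$ and $\psi_i$ are the phases at the two ends of the observation window. A telescoping sum gives

$$
\operatorname{Re}\langle\mathbf v_i,\mathbf v_{i'}\rangle=(1+O(\mu S))\frac{\sin(\psi_i-\psi_{i'})-\sin(\phi_i-\phi_{i'})}{2N\sin((f_i-f_{i'})/2)}=\mu\kappa_{ii'}\pm\mu^2S^{O(1)} .
$$

The exponent in $S^{O(1)}$ does not depend on $\mu$ or $N$. Take $L=n-n_0$ and $\lambda=1+\mu/(2\eta^2)$. Every set with $|O|=n-L'$ then satisfies

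$$
\|\mathbf y_O\|^2+\lambda(L'-L)=n_0+\mu H(O)\pm\mu^2S^{O(1)} .
$$

Lemma 1 applies with $\Delta=\eta^3S^{-6}/(2\mu)$, and its error is also at most $\mu^2S^{O(1)}$. For small $\mu$, this proves the claims with $\beta=\mu\eta^2$ when $L'\le n$. Orders $L'>n$ are no better than $L'=n$, since $\rho_n(\mathbf y)=0$. ∎

## IV. A Reduction from Satisfiability

The couplings in (5) cannot be chosen freely, so information must be transported along the frequency axis by a fixed kernel. This section shows that about $k^3$ bits can be transported when $\log N$ is about $k$, up to logarithmic factors. A rigid chain of sites carries a word of $k$ bits. One length scale carries $k$ interleaved words, and $k$ length scales operate side by side.

### A. Networks and Rigid Chains

A *network* consists of finitely many nodes. Node $a$ has a state set $\{1,\dots,M_a\}$, a state-dependent cost $u_a$, a closed interval $I_a$, and some *ports*. A port $p$ has a position $x_p\in I_a$ and a real charge $q_p$ that depends on the state of $a$. It belongs to layer 1 or layer 2, and is either a *transmitter* or a *receiver*. The energy is

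$$
E=\sum_au_a+\sum_{(p,p')}\frac{q_pq_{p'}}{x_{p'}-x_p},\tag{6}
$$

where $(p,p')$ runs over all transmitter–receiver pairs in the same layer.

The network has *size* $S$ if the following hold:

- The numbers of nodes, ports and states per node are at most $S$.
- All positions, endpoints, costs and charges have magnitude at most $S$.
- All interval lengths and all denominators in (6) have magnitude at least $1/S$.

In particular, $|E|\le2S^5$. The *overlap* is the largest number of intervals that share a point. One problem *simulates* another if their minimum energies differ by at most $0.01$. Every construction below takes time polynomial in the size of its output.

**Lemma 2.** *A network of size $S$ whose intervals are at least $1/S$ apart is simulated by a lattice problem of size $S^{O(1)}$.*

*Proof:* Enlarge each interval by $1/(4S)$ on both sides. Choose an integer $Q=S^C$, and put

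$$
\theta=\frac\pi{2Q},\qquad\ell=Q^2,\qquad D=Q^{14},\qquad B=\frac\pi2DQ^2 .
$$

In this proof, $\lesssim$ hides factors $S^{O(1)}$ whose exponents do not depend on $Q$.

The *core* of node $a$ is $DI_a\cap\mathbb Z$. Let $\chi_a$ be the indicator of the integers within $25\ell$ of the core, convolved 25 times with the uniform distribution on $\{-\ell,\dots,\ell\}$. It equals 1 on the core, and its support adds two *tails* of length $O(\ell)$. Each integer $s$ in this support becomes a site with the state set of $a$. Put $c_s=\chi_a(s)\sigma_s$, and extend $\mathbf c$ by zero to $\mathbb Z$.

Give the cost $u_a$ to one core site. Attach each port $p$ to a core site $s_p$ within $4Q$ of $Dx_p$. Require $s_p\equiv0\pmod{4Q}$ for transmitters and $s_p\equiv-Q\pmod{4Q}$ for receivers. A port reads the state of its site. Let $b^\nu_s$ be the total layer-$\nu$ port charge at $s$. The lattice charges are

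$$
\mathbf q^1=\sqrt{B/\pi}\ \mathbf b^1/Q,\qquad\mathbf q^2=\sqrt{B/\pi}\,(\mathbf c+\mathbf b^2/Q).
$$

Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto frequencies $|\omega|\le\theta$, and let $\Pi^\perp=I-\Pi$. The kernel of $\Pi$ is $\sin(\theta r)/(\pi r)$. Up to unary terms, the pair term in (5) is therefore $\pi\sum_\nu\|\Pi^\perp\mathbf q^\nu\|^2$.

The factor $\sin\theta(s_{p'}-s_p)$ vanishes for ports of the same type. It equals $-1$ for a transmitter $p$ and a receiver $p'$. After adjusting unary terms, the lattice energy is exactly $E_0+X$, where

$$
E_0=\sum_au_a+\sum_{(p,p')}\frac{Dq_pq_{p'}}{s_{p'}-s_p},\qquad
X=B\|\Pi^\perp\mathbf c\|^2+\frac{2B}Q\langle\Pi^\perp\mathbf c,\mathbf b^2\rangle .
$$

Always $|E_0|\le3S^5$. If the state is constant on every core, then $|E_0-E|\lesssim Q/D$.

Call a configuration *uniform* if all sites of each node, including its tails, have the same state. The averaging filter has gain at most $1/Q$ outside $[-\theta,\theta]$. A uniform configuration $\bar{\mathbf c}$ therefore satisfies

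$$
\|\Pi^\perp\bar{\mathbf c}\|\lesssim\sqrt D\,Q^{-25}=Q^{-18}.\tag{7}
$$

It has $|X|\lesssim1/Q$. Hence the lattice minimum is at most $\min E+0.01$.

Now consider a lattice minimizer. It has $X\le7S^5$, which implies $\|\Pi^\perp\mathbf c\|\lesssim1/Q$. Consecutive values of the kernel of $\Pi$ differ by $O(\theta/(1+|r|))$. Consecutive entries of $\Pi\mathbf c$ thus differ by $O(S\theta\log(SD))$. Together these bounds give $|c_{s+1}-c_s|<1$. Since states are integers, they are constant on every core.

It remains to show that irregular tails give no appreciable gain. Let $\bar{\mathbf c}$ be the uniform configuration with the same cores. Write $\mathbf e=\mathbf c-\bar{\mathbf c}=\sum_i\mathbf e_i$, with one term per tail. Then $\|\mathbf e_i\|_1\lesssim\ell$ and $\|\mathbf e\|\lesssim Q$. The tails are at least $D/(5S)$ from each other and from all ports. By (7) and $\langle\mathbf e,\mathbf b^2\rangle=0$,

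$$
\Big|X-B\|\Pi^\perp\mathbf e\|^2+\frac{2B}Q\langle\mathbf e,\Pi\mathbf b^2\rangle\Big|\lesssim\frac1Q.\tag{8}
$$

Let $\hat e_i(\omega)=\sum_s[\mathbf e_i]_se^{-\mathrm j\omega s}$ and $\alpha=\max_i|\hat e_i(\theta)|$. Freezing the denominator of the kernel on each tail gives

$$
\frac BQ|\langle\mathbf e,\Pi\mathbf b^2\rangle|\lesssim Q(\alpha+\ell^2/D).\tag{9}
$$

The trivial bound $\alpha\lesssim\ell$, with (8), (9) and $X\le7S^5$, yields $\|\Pi^\perp\mathbf e\|^2\lesssim\ell/(QD)$. For distinct tails, $|\langle\mathbf e_i,\Pi^\perp\mathbf e_{i'}\rangle|\lesssim\ell^2/D$. Hence $\|\Pi^\perp\mathbf e_i\|^2\lesssim\ell^2/D$ for every $i$.

On the other hand, $|\hat e_i|$ has Lipschitz constant $\lesssim\ell^2$. For the maximizing $i$, integrate $|\hat e_i|^2$ just to the right of $\theta$. This gives

$$
\alpha^3\lesssim\ell^2\|\Pi^\perp\mathbf e_i\|^2\lesssim\ell^4/D=Q^{-6}.
$$

Inserting $\alpha\lesssim Q^{-2}$ into (9) and (8) shows $-X\lesssim1/Q$. The lattice minimum is therefore at least $\min E-0.01$. ∎

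### B. Repeaters and Interleaving

The next lemma constructs charge patterns that couple a node to its $K$-th neighbor and to almost nothing else. For measures or functions $T,R$, write

$$
[T,R]=\mathrm{p.v.}\iint\frac{T(dx)\,R(dy)}{y-x},
$$

and let $R(\cdot-i)$ denote $R$ translated by $i$.

**Lemma 3.** *Let $K\ge1$ and $m\ge8K$ be integers. There are $T,R$ that annihilate all polynomials of degree less than $m$ and satisfy*

$$
\big|[T,R(\cdot-i)]-\mathbf 1_{i=K}\big|\le2^{1-m}\qquad\text{for all integers }i\ne0.\tag{10}
$$

*They can be chosen in either of two forms:*

1. *Real measures with $O(m)$ point masses of magnitude $m^{O(m)}$, supported in $[-1/8,0]$ and $[1/(24m),1/8]$, respectively.*
2. *Real $C^{m+1}$ functions supported in $[-1/4,1/4]$, with all derivatives up to order $m+1$ bounded by $m^{O(m)}$.*

*Proof:* Put $d=2m+8K$ and $h=1/(8d)$. Define

$$
G(z)=\prod_{\substack{0<|l|\le4K\\l\ne K}}\frac{z-l}{K-l}\ \prod_{l=1}^d\frac{K+lh}{z+lh}=\sum_{l=1}^d\frac{g_l}{z+lh}.
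$$

Then $G(K)=1$, and $G$ vanishes at the other integers with $0<|i|\le4K$. The denominator of the first product has magnitude $(5K)!(3K)!/K\ge K^{8K-1}$. For $u=|i|/K>4$, it follows that

$$
|G(i)|\le(2u)^{8K}(1.2/u)^{2m+8K}\le2.4^{8K}\,0.09^m\le2^{-m}.
$$

The residue formula gives $|g_l|\le m^{O(m)}$. Since $G(z)=O(z^{-2m-1})$ at infinity, the polynomial $\sum_lg_lY^l$ is divisible by $(1-Y)^{2m}$. Factor it as $Y(1-Y)^m\sum_lt_lY^l$. The last factor is divisible by $(1-Y)^m$, and $|t_l|\le m^{O(m)}$.

Let $T$ have mass $t_l$ at $-lh$, and let $R$ have mass $(-1)^l\binom ml$ at $(l+1)h$. Both annihilate polynomials of degree less than $m$, and $[T,R(\cdot-i)]=G(i)$. This gives the first form.

For the second form, choose $\varphi(x)=(1-x^2)_+^{m+2}p(x)$ with $\deg p<m$, such that $\int\varphi=1$ and $\int x^l\varphi=0$ for $0<l<m$. By expansion in Legendre polynomials, the coefficients of any polynomial of degree less than $m$ are at most $2^{O(m)}$ times its norm in $L^2[-1/2,1/2]$. The Gram system defining $p$ therefore has inverse of norm $2^{O(m)}$. So the derivatives of $\varphi$ up to order $m+1$ are bounded by $m^{O(m)}$.

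Convolve $T$ and $R$ with $r^{-1}\varphi(\cdot/r)$, where $r=m^{-C}$. Vanishing moments are preserved. Taylor expansion of the kernel shows that each pairing in (10) changes by at most $m^{O(m)}(3r)^m\le2^{-m}$. ∎

A node carrying multiples of $T$ and $R$ is called a *repeater*. Repeaters allow overlapping nodes to be cut into disjoint pieces.

**Lemma 4.** *Consider a network of size $S$ and overlap at most $K\le\log S$, with all ports in layer 1. It is simulated by a network of size $S'=S^{O(\log\log S)}$ whose intervals are at least $1/S'$ apart.*

*Proof:* Color the intervals greedily from left to right with the residues modulo $K$, so that intervals of equal color are disjoint. Let $h=S^{-C}$. Replace node $a$, of color $r$, by one copy for each integer $i\equiv r\pmod K$ such that both $hi$ and $h(i+K)$ lie in $I_a$. No integer is used twice. If $i$ and $i+K$ are both used, they belong to the same original node.

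Copy $i$ has interval $h[i-1/8,i+1/8]$ and a state $w_i\in\{1,\dots,M_a\}$. One copy inherits the cost of $a$. Each old port moves to the center of the nearest copy of its node and reads the state of that copy.

Ports move by at most $2Kh$. The inherited energy is therefore bounded by $3S^5$ in magnitude. It is within $0.005$ of the old energy whenever the copies of each node agree.

Take the first form of Lemma 3 with $m=\lceil C\log S\rceil$, and put $A=10S^5$. In layer 2, give copy $i$ transmitters with masses $-2Ahw_iT$ and receivers with masses $w_iR$, placed by the map $x\mapsto h(i+x)$. By (10), after adjusting unary terms, this layer contributes

$$
A\sum_{i,\,i+K\text{ used}}(w_i-w_{i+K})^2
$$

with error at most $S^{O(1)}2^{-m}\le0.005$. A disagreement costs more than the entire range of the inherited energy, so the minimum is preserved within $0.01$. The new size is $m^{O(m)}S^{O(1)}$. ∎

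### C. Wiring Across Scales

**Lemma 5.** *A 3-CNF formula on $k^3$ variables can be converted to a network of size $2^{O(k\log^2k)}$ and overlap at most $k+1$, with all ports in layer 1. Its minimum energy is at most $0.01$ if the formula is satisfiable, and at least $0.99$ otherwise.*

*Proof:* After removing repetitions, the formula has $J=O(k^9)$ clauses. Group the variables into $k^2$ words of $k$ bits. Index the words by pairs $(d,r)$, with a level $1\le d\le k$ and a residue $r$ modulo $k$.

Take the second form of Lemma 3 with $K=k$ and $m=\lceil C_1k\log k\rceil$, where $C_1$ is fixed below. Let $\Lambda=m^C$ be an integer, with $C$ independent of $C_1$. For each level $d$ and $0\le i\le J\Lambda^d$, create a repeater $a=(d,i)$ with a value $w_a\in\{0,\dots,2^k-1\}$. It represents the word $(d,i\bmod k)$. Its interval is $\Lambda^{-d}[i-1/4,i+1/4]$, and its profiles are

$$
T_a(x)=\Lambda^{d/2}T(\Lambda^dx-i),\qquad R_a(x)=\Lambda^{d/2}R(\Lambda^dx-i).
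$$

The pairing is invariant under this dilation, so (10) governs distinct repeaters on one level.

For different levels, rescale so that the wider profile $f$ has scale 1. The narrower profile $g$ then has scale at most $1/\Lambda$. The Hilbert transform of $f$ has $m$-th derivative $O(\|f^{(m+1)}\|_\infty)$. Since $g$ annihilates its Taylor polynomial of degree $m-1$,

$$
|[f,g]|=|[g,f]|\le m^{O(m)}\Lambda^{-m}\le2^{-m}.
$$

There are $2^{O(k\log k)}$ repeaters, with an implied constant independent of $C_1$ for large $k$. Choose $C_1$ large enough. Then $-2\sum_{a,a'}w_aw_{a'}[T_a,R_{a'}]$, after adjusting unary terms, is uniformly within $0.005$ of

$$
F(w)=\sum_{d,i}(w_{d,i}-w_{d,i+k})^2 .
$$

Next, replace the profiles by ports. Within the interval of $a$, place transmitters of charge $-2\delta w_aT_a(x)$ at $x\in\delta\mathbb Z$. Place receivers of charge $\delta w_aR_a(x)$ at $x\in\delta(\mathbb Z+1/2)$. The interactions in (6) are then multiples of Riemann sums for

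$$
[f,g]=\int_{\mathbb R}\int_0^\infty f(x)\frac{g(x+u)-g(x-u)}u\,du\,dx .
$$

Each integrand has Lipschitz constant $m^{O(m)}$ and is supported in a square of side $O(J)$. Taking $\delta=m^{-Cm}$ makes the total discretization error at most $0.005$.

Finally, consider the $c$-th clause. For each of its at most three words, select a repeater of that word whose interval lies in $(c-1,c)$. Merge the selected repeaters into one node. Its interval is the convex hull of theirs, and its states are the tuples of values that satisfy the clause.

Repeater intervals on one level are disjoint, and so are the intervals of merged nodes. The overlap is thus at most $k+1$, and the size is $m^{O(m)}$. An allowed configuration has $F=0$ exactly when it describes one satisfying assignment consistently. Otherwise $F\ge1$. ∎

### D. The Lower Bound

**Theorem 2.** *Fix $0<\gamma\le1/10$. A 3-CNF formula on $v$ variables can be mapped deterministically, in time $N^{O(1)}$, to a vector $\mathbf y\in\mathbb C^N$, an order $L$, a penalty $\lambda>0$ and a threshold $\tau$. Here $\log N=O(v^{1/3}\log^3v)$, and all numbers have $O(\log N)$ bits. The following hold.*

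1. *Up to rounding, $\mathbf y$ is a sum of $n$ tones, with $L<n\le N^\gamma$. For some $c=c(\gamma)>0$, their energies are within $N^{-c}$ of 1 and their frequencies are at least $N^c/N$ apart.*
2. *If the formula is satisfiable, the sum of some $L$ of these tones has squared distance at most $\tau$ from $\mathbf y$.*
3. *If it is unsatisfiable, then for either choice of $\mathcal Z$ and every $L'\ge0$,*
$$
\rho_{L'}(\mathbf y)+\lambda(L'-L)\ge\tau+4N^{-\gamma}\|\mathbf y\|^2 .
$$

*Consequently, under ETH and for every fixed $\gamma>0$, no deterministic algorithm solves (1) or (2) to accuracy $N^{-\gamma}$ on all inputs with $O(\log N)$-bit entries in time*

$$
\exp\Big(o\Big(\frac{\log^3N}{(\log\log N)^9}\Big)\Big).\tag{11}
$$

*Proof:* Put $k=\lceil v^{1/3}\rceil$. Apply Lemmas 5, 4 and 2 in that order. The result is a lattice problem of size $S=2^{O(k\log^3k)}$. Its minimum is at most $0.03$ if the formula is satisfiable, and at least $0.97$ otherwise.

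Apply Theorem 1 with $N=\lceil S^{C/\gamma}\rceil$, and set $\tau=n_0+0.1\beta$. Since $\beta=S^{-\Theta(1)}$ and $\|\mathbf y\|^2\le2S^2$, a large $C$ ensures $4N^{-\gamma}\|\mathbf y\|^2\le\beta/2$. All three claims hold with room to spare. Rounding to $O(\log N)$ bits preserves them, because $\sqrt{\rho_{L'}(\mathbf y)}$ is 1-Lipschitz in $\mathbf y$ and only $L'\le n$ matters.

A solution of (1) or (2) to accuracy $N^{-\gamma}$ now decides satisfiability. Both the construction time and the time (11) are $2^{o(v)}$, contradicting ETH. Values $\gamma>1/10$ only demand higher accuracy. ∎

## V. Applications and Sharpness

### A. Application to Noisy Observations

The gap in Theorem 2 is large enough to survive substantial noise.

**Theorem 3.** *Let $(\mathbf y,L)$ range over the instances of Theorem 2. Let $\mathbf w\sim\mathcal{CN}(0,\sigma^2I)$ with $\sigma^2=\|\mathbf y\|^2/N$. Under randomized ETH, no algorithm with running time (11), given $\mathbf y+\mathbf w$ and $L$, estimates $\rho_L(\mathbf y+\mathbf w)$ within $N^{-\gamma}\|\mathbf y\|^2$ with probability at least $3/4$ on every instance.*

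The proof is in Appendix A.

**Remark 2.** At this noise level, the allowed error corresponds to a factor $\exp(N^{1-\gamma})$ in the likelihood. The maximum likelihood of order $L$ is thus hard to estimate even within that factor.

### B. Application to Related Formulations

Consider (3) with $L$ prescribed and $\zeta=1$. Twice its value is at least $\rho_L(\mathbf y)$. In the satisfiable case of Theorem 2, twice its value is at most $\tau+4n/\sqrt N$, and $4n/\sqrt N=o(N^{-\gamma})\|\mathbf y\|^2$. The same ETH lower bound therefore applies. With $L$ free, (3) is the convex AST problem [3], which is solvable to this accuracy in polynomial time [2]. The freedom to add atoms is thus essential to its tractability.

The bound also covers Hankel low-rank approximation in the Euclidean norm of the generating sequence [8]. The sequences whose $(L+1)\times(N-L)$ Hankel matrix is rank deficient form the union of the spaces $W_q$ in Appendix A. These depend continuously on $q$, and polynomials with $L$ distinct roots are dense. The squared distance to that union is therefore $\rho_L$ with $\mathcal Z=\mathbb C$.

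### C. Sharpness of the Exponent

**Theorem 4.** *For either choice of $\mathcal Z$, $N\ge2$ and $0<\varepsilon<1/2$, problems (1) and (2) can be solved deterministically to accuracy $\varepsilon$ in time $\exp(O(\log N\log^2(N/\varepsilon)))$, times a polynomial in the input length.*

The proof is in Appendix B. At accuracy $N^{-\gamma}$, Theorems 2 and 4 show that the worst-case complexity under ETH is $\exp((\log N)^{3+o(1)})$.

## VI. Discussion and Future Works

The main limitation is that the hard signals contain more tones than the fit retains. In (2), the penalty is correspondingly close to the energy of one tone. The results concern global optimization and place no obstacle in the way of recovering well-separated lines under a correctly specified model. They also do not address a fixed constant accuracy.

Theorem 4 explains why the lower bound is based on ETH. If these problems were NP-hard at accuracy $N^{-\gamma}$, then all of NP would be solvable in quasi-polynomial time. The algorithm itself is not meant for practical use.

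The factor $(\log\log N)^9$ comes from the two uses of Lemma 3 and is probably not optimal. It also remains open whether a comparable lower bound holds when the tones are drawn at random.

## VII. Conclusion

Under ETH, least-squares fitting of a prescribed number of sinusoids and atomic $\ell_0$ denoising have worst-case complexity $\exp((\log N)^{3+o(1)})$ at inverse-polynomial accuracy. The lower bound arises from leakage between widely separated tones. Under the same hypothesis, no refinement of NOMP can be both polynomial in running time and globally optimal to this accuracy on every input.

## Appendix A: Proof of Theorem 3

Let $q$ be a polynomial of degree at most $L$ with unit coefficient norm. Let $T_q$ be the $(N-L)\times N$ matrix whose transpose multiplies polynomials by $q$, and put $W_q=\ker T_q$. This space has dimension $L$. Every sum of $L$ damped sinusoids lies in some $W_q$.

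The Mahler measure of $q$ is at least $2^{-L}$. Hence $|q|\ge N^{-O(L)}$ at points of $\mathbb T$ farther than $1/(10NL)$ from its roots. The excluded set has normalized measure at most $1/(2N)$. It carries at most half the energy of any polynomial $p$ of degree less than $N$, since $|p|^2\le N\|p\|^2$ on $\mathbb T$. Thus the smallest singular value of $T_q$ is at least $N^{-O(L)}$.

It follows that the projection $P_q=I-T_q^{\mathrm H}(T_qT_q^{\mathrm H})^{-1}T_q$ is $N^{O(L)}$-Lipschitz in $q$. These projections therefore have a $1/N$-net of size $N^{O(L^2)}$. A chi-squared tail bound and a union bound give, with probability at least $0.99$,

$$
\sup_q\|P_q\mathbf w\|\le C\sigma L\sqrt{\log N},\qquad\|\mathbf w\|\le2\|\mathbf y\| .
$$

On this event, both $\rho_L(\mathbf y)$ and $\rho_L(\mathbf y+\mathbf w)$ may be computed over fits with $\|\mathbf x\|\le3\|\mathbf y\|$, since optimal amplitudes give orthogonal projections of the data. Expanding the square yields

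$$
\big|\rho_L(\mathbf y+\mathbf w)-\rho_L(\mathbf y)-\|\mathbf w\|^2-2\operatorname{Re}\langle\mathbf w,\mathbf y\rangle\big|\le CL\sqrt{\frac{\log N}N}\,\|\mathbf y\|^2 .
$$

The right side is $o(N^{-\gamma})\|\mathbf y\|^2$, because $L\le N^\gamma$ and $\gamma\le1/10$. The reduction samples $\mathbf w$ itself, to $O(\log N)$ bits, and subtracts the two known noise terms from the estimate. By Theorem 2, it decides satisfiability with probability greater than $2/3$ in time $2^{o(v)}$. ∎

## Appendix B: Proof of Theorem 4

Normalize $\|\mathbf y\|=1$. It suffices to estimate $\rho_L$ within $O(\varepsilon)$ for small $\varepsilon$ and $1\le L<N$, since $\rho_0=1$ and $\rho_L=0$ for $L\ge N$. Put $M=N/\varepsilon$, and call the points $\omega_k=e^{2\pi\mathrm jk/N}$ the grid.

The unitary map $\hat x_k=N^{-1/2}\sum_tx_t\omega_k^{-t-1}$ sends $\mathbf a(z)$ to $N^{-1/2}(1-z^N)/(\omega_k-z)$. A fit with all $z_l$ off the grid thus becomes the samples of a rational function $r=p/q$ with $L$ poles in $\mathcal Z$ and at most $L-1$ zeros. Conversely, by partial fractions, every such function with no pole on the grid is a limit of fits.

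*Discretizing zeros and poles.* Start with an $\varepsilon$-optimal fit of norm at most 1. Modulation by $e^{\mathrm j\vartheta t}$ with $|\vartheta|\le1/M$ changes it by at most $\varepsilon$ and rotates its poles. By a union bound over the poles, some $\vartheta$ leaves all of them at distance $M^{-O(1)}$ or more from the grid.

Normalize $q=\prod_l(z-z_l)/\max(1,|z_l|)$, so that $M^{-O(N)}\le|q|\le2^N$ on the grid. Consider $N+1$ equally spaced constants in $[0,\varepsilon\min_k|q(\omega_k)|/\sqrt N]$. Adding a suitable one to $p$ ensures $|p(\omega_k)|\ge M^{-O(N)}$ for all $k$, and changes the fit by at most $\varepsilon$. Since $\deg p<N$, its coefficients are $O(2^N)$. Its zeros are therefore at distance $M^{-O(N)}$ or more from the grid.

Call both zeros and poles *roots*. Replace any root of modulus greater than $M$ by $M$, adjusting the leading constant. Move every other root to a fixed net, by at most $1/M$ times its distance to the grid. Log-polar nets around the grid points, and a uniform net on $\mathbb T$ for undamped poles, provide $M^{O(1)}$ candidates. Each factor changes by a relative $O(1/M)$ on the grid, so the fit changes by $O(\varepsilon)$.

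The leading constant $A$ satisfies $|\log|A||\le M^{O(1)}$. Rounding $\log A$ to accuracy $1/M$ leaves $M^{O(1)}$ choices.

*Expanding the logarithm.* Halve the index set recursively to obtain a binary tree of blocks. Call a block $J$ *far* from $k$ if its cyclic distance from $k$ is at least $4|J|$. Let $\mathcal W(k)$ be the partition consisting of the maximal far blocks and the remaining singletons.

Assign each candidate root $\alpha$ to its nearest grid index $k(\alpha)$. If $J$ is far from $k(\alpha)$ and $\omega_J$ is its first grid point, then $|\omega_J-\alpha|\ge8|J|/N$. Also $|\omega_k-\omega_J|\le2\pi|J|/N$ for $k\in J$. The Taylor series of $\log(\omega_k-\alpha)$ in the variable $N(\omega_k-\omega_J)/(2\pi|J|)$ therefore converges with ratio at most $\pi/4$.

Truncate this series at degree $O(\log M)$ and round its coefficients to $M^{-2}\mathbb Z[\mathrm j]$. This gives a polynomial $P_{J,\alpha}$ with error $O(1/M)$ on $J$. On the remaining singletons, use a rounded constant.

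Let $P_J$ be the sum of $P_{J,\alpha}$ over the roots with $J\in\mathcal W(k(\alpha))$, taking zeros with sign $+$ and poles with sign $-$. Each $P_J$, and each partial sum, has $\exp(O(\log^2M))$ possible values. Moreover,

$$
\tilde r_k:=A\exp\Big(\sum_{J\ni k}P_J(\omega_k)\Big)=r(\omega_k)(1+O(\varepsilon)).\tag{12}
$$

*The dynamic program.* Sweep $k=0,\dots,N-1$. A block $J$ is *active* from the first to the last $k$ whose cyclic distance from $J$ is at most $15|J|$. Every block that contains $k$ or belongs to $\mathcal W(k)$ is active at $k$. Only $O(1)$ blocks per tree level are active at once.

A state records $k$, $A$, and the numbers of zeros and poles chosen so far. For each active block, it also records a guess of $P_J$ and the current partial sum. There are two kinds of transition:

- Add a candidate zero or pole with $k(\alpha)=k$, and update the counts and partial sums.
- Pay $|\hat y_k-\tilde r_k|^2$, computed from the guesses, and advance $k$. This is allowed only if $|\tilde r_k|\le4$.

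A guess is made when its block becomes active, and must equal the partial sum when the block becomes inactive. A complete path must choose exactly $L$ poles and at most $L-1$ zeros.

Complete paths represent exactly the candidate rational functions. A shortest one has $\|\tilde{\mathbf r}\|=O(1)$, so by (12) its length is $\rho_L(\mathbf y)\pm O(\varepsilon)$. The graph is acyclic and has $\exp(O(\log N\log^2M))$ vertices and edges. Edge lengths are needed only to accuracy $1/M$. This gives the stated running time. ∎
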